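\documentclass[11pt]{article}
\usepackage{amsmath,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A lower bound for online three-dimensional bin packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a lower bound above $2.712$ on the asymptotic competitive ratio for online packing of oriented boxes into unit cubes. It holds for every deterministic algorithm that fixes the position of each box on arrival. To our knowledge, the highest value claimed in the literature for this problem is $2.111$.
\end{abstract}

\section{Introduction}

In three-dimensional bin packing, an item is a box with a width, a depth and a height in $(0,1]$, and a bin is a unit cube. The boxes have to be placed into as few bins as possible, parallel to the axes, without rotation, and with disjoint interiors. An online algorithm must deal with each box before it sees the next one. The planar analogue is rectangle packing.

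Epstein \cite{Eps} distinguishes two scenarios for such problems. In the first one, the algorithm chooses a bin and a position for the new item, and both choices are final. This is the usual definition, and the algorithms mentioned below follow it. In the second one, only the bin is final, and its contents can be rearranged. This paper concerns the first scenario.

Let $A(I)$ be the number of bins that an algorithm $A$ uses on an input $I$, and let $OPT(I)$ be the smallest possible number. The asymptotic competitive ratio of $A$ is
$$\lim_{n\to\infty}\ \sup\left\{\frac{A(I)}{OPT(I)} \ :\ OPT(I)\ge n\right\}.$$

For rectangles, the lower bound of $1.6$ by Galambos \cite{G91} was raised by Galambos and van Vliet \cite{GV94}, and then to $1.851$ by van Vliet \cite{vV}. An unpublished manuscript of Blitz, van Vliet and Woeginger \cite{BVW} claimed $1.907$, and Epstein \cite{Eps} gave a complete proof of a bound above $1.91$. Han et al.\ \cite{Han} designed an algorithm whose ratio is at most $2.5545$.

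The third dimension has added much to the upper bounds and little to the lower bounds. The algorithm of Csirik and van Vliet \cite{CV} has a ratio of about $1.691^3$ for boxes, which was improved to $4.3198$ \cite{Han}. Van Vliet \cite{vV} proved a lower bound of $2.043$ (see also \cite{BHSVW}), and the value $2.111$ is attributed to the manuscript \cite{BVW}.

We show that no deterministic algorithm for boxes in the first scenario has an asymptotic competitive ratio below
$$\frac{\sqrt{11649}-13}{35}\approx 2.7123 .$$
Our input depends on the positions chosen by the algorithm. For this reason we make no claim for the second scenario or for randomized algorithms.

We now compare our method with earlier ones. The input of \cite{Eps} is a fixed list of batches of identical items, which may stop after any batch. Items get weights, and the weight of a bin is bounded in terms of the batch that opened it, following \cite{BBG,BDE}. We use the same accounting. We also borrow from \cite{Eps} the use of an arbitrarily long geometric sequence of item types, and from \cite{G91} the four shapes whose sides are slightly below or above $\frac12$. A further known tool is a binary search on sizes, which lets the adversary decide whether an item is ``large'' after it has been packed. It comes from packing with cardinality constraints \cite{BCKK,FK}, and was applied to squares by Balogh et al.\ \cite{BBDEL}.

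Large items are inconvenient for the optimal solution too, which usually limits the benefit of the search. Our input starts with very thin boxes, for which this cost vanishes. One large box keeps all later and thicker boxes away from its neighborhood, so only a negligible fraction of the thin boxes has to be large. The input ends with boxes of height above $\frac12$, for which the algorithm must either have left room or open new bins. For them we use the search again, one direction at a time, and we choose between two endings.

\section{Lower bound}

Fix a deterministic algorithm $A$ for the first scenario, and suppose that $R\le3$ is strictly larger than its asymptotic competitive ratio. There is an integer $N_0$ such that $A(I)\le R\cdot\max\{OPT(I),N_0\}$ for every $I$. For inputs of large optimal cost this follows from the definition. Any other input can be extended by unit cubes until its optimal cost is $N_0$, and this does not decrease the cost of $A$.

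Let $k\ge3$ be an integer, and let
$$\eps=2^{-k},\qquad h=\frac{1-\eps}{2}.$$
Let $N\ge N_0/\eps$ be a positive multiple of $2^{k+2}$. Then $A(I)\le R\cdot OPT(I)+3\eps N$ for every $I$. All constants hidden in $O(\cdot)$ are absolute.

The width and the depth of an item are called its \emph{sides}, and its projection on the floor of the bin is its \emph{base}. Two sets \emph{overlap} if their interiors intersect. Each side will be either \emph{short}, of length $\frac12-a$, or \emph{long}, of length $\frac12+a$, where $0<a<\frac1{10}$.

For each of the two horizontal directions we keep an open interval, initially $(0,\frac1{10})$, and the next item uses its midpoint as $a$. After the item is packed, we declare its side to be \emph{fitting} or \emph{blocking}. If the side is short and fitting, or long and blocking, the interval is replaced by its lower half. Otherwise it is replaced by its upper half. As the intervals are nested, we get the following property.

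\begin{quote}
A short side and a long side in the same direction have total length below $1$ if the earlier of the two is fitting, and above $1$ if it is blocking.
\end{quote}

An item is called fitting or blocking if both of its sides are.

The projection of a packed item on a horizontal axis is longer than $\frac13$, so it has $\frac13$ or $\frac23$ in its interior. The \emph{index} of the item in this direction is $1$ if $\frac13$ is in the interior, and $2$ otherwise. Projections with equal indices overlap. Every bin has four formal \emph{columns} $(p,q)\in\{1,2\}^2$. An item \emph{uses} column $(p,q)$ of its bin if its width is long or has index $p$, and in addition its depth is long or has index $q$. Thus an item with zero, one or two long sides uses one, two or four columns, respectively.

\medskip

The input starts with the \emph{low} items, which are listed in Table \ref{tab}. First come three types of \emph{plates}, $P_1$, $P_2$ and $P_3$, in this order. The plates of each type have total height $hN$. For a plate type of height $t$, we split the vertical range $[0,1)$ of each bin into half-open \emph{zones} of length $t/\eps$. A plate is declared fitting if its bin already has a plate of the same type, which uses the same columns and whose bottom is in the same zone. Otherwise it is declared blocking.

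Next come the \emph{slabs}, of types $S_k,S_{k-1},\ldots,S_2$, with $N$ items of each type. All slabs are declared blocking. Let $I_{k+1}$ be the input consisting of the plates, and for $2\le j\le k$, let $I_j$ be the input up to and including the slabs of type $S_j$.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.35}
$$
\begin{array}{|c|c|c|c|c|c|c|}
\hline
\mbox{type}&\mbox{width}&\mbox{depth}&\mbox{height}&\mbox{number}&\mbox{weight}&\mbox{bound on bin weight}\\ \hline
P_1&\mbox{short}&\mbox{short}&\eps^7&hN/\eps^7&\eps^7/2&2+8\eps\\
P_2&\mbox{long}&\mbox{short}&\eps^5&hN/\eps^5&\eps^5&2+8\eps\\
P_3&\mbox{short}&\mbox{long}&\eps^3&hN/\eps^3&\eps^3&2+8\eps\\ \hline
S_j,\ k\ge j\ge2&\mbox{long}&\mbox{long}&(1+\eps)2^{-j}&N&2^{1-j}&2-2^{1-j}\\ \hline
\mbox{tall}&\mbox{either}&\mbox{either}&(1+\eps)/2&\mbox{adaptive}&\mbox{--}&1\\ \hline
\end{array}
$$
\caption{\label{tab}The item types in order of arrival. The last column refers to bins whose first item has the given type, and it is proved in Lemma \ref{weights}.}
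\end{table}

The \emph{core} of a packed item of height $t$ is the open interval obtained from its vertical range by removing a length of $\eps t$ at each end. The \emph{load} of a column is the total length of the cores of all low items that use it. A column is \emph{open} if its load is at most $\frac12+\eps$. The \emph{room} $s(B)$ of a bin $B$ is the number of its open columns divided by $4$. In particular, a bin without low items has room $1$. These notions do not change after the last slab is packed.

\medskip

All remaining items have height $\frac{1+\eps}2$, and they are called \emph{tall}. Their vertical ranges overlap, so their bases in a common bin do not. They arrive in a first round, which is followed by one of two endings. A bin is \emph{active} if it receives an item in the first round.

An active bin has two \emph{lanes}. Lane $q$ consists of the columns $(1,q)$ and $(2,q)$, and it holds the tall items whose depth has index $q$. Any other bin has a single lane, which consists of all four columns and holds all its tall items. A lane is \emph{wide} if all its columns are open.

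A \emph{round} is defined as follows. We present tall items of short width. The width is declared blocking if the item is the first tall item of a wide lane, and fitting otherwise. Let $f$ and $g$ count the fitting and the blocking widths of the round. When $f+\lfloor g/2\rfloor$ reaches $N$, we finish the round with $f$ tall items of long width, whose widths are declared blocking.

Apart from at most one item, the items of a round form $N$ pairs of total width below $1$, called \emph{rows}. In $f$ rows, a short fitting width is paired with a long width. Each of the other rows has two short blocking widths.

In the first round all depths are short. Let $J$ be the interval kept for depths just before this round. We start the round with the upper half of $J$, and we save the lower half. An item of the first round is a \emph{leader} if it is the first tall item of a bin with room $1$. The depths of leaders are declared blocking, and all other depths of the round are declared fitting. Note that the width of a leader is blocking as well. When forming the rows, we pair leaders of short width with each other as far as possible.

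Let $H$ be the number of rows containing a leader, and let $C$ be the total room of the active bins. The two endings are these.

\begin{enumerate}
\item The interval for depths is replaced by the saved lower half of $J$. All declarations for low items remain valid, since we stay inside $J$, while all depths of the first round now become fitting. Then there is a second round, in which all depths are long.
\item The intervals are not replaced, and we present $N-H$ tall items with two long sides.
\end{enumerate}

Sides for which no rule was given are declared blocking. As $A$ is deterministic, $C$ and $H$ are the same for the two resulting inputs.

\medskip

For $i=1,2$, let $U_i$ be the total room of the bins that contain a tall item after ending $i$. We will prove the upper bounds
\begin{equation}\label{upper}
U_1\le\Big(\frac{35R}{24}-\frac94\Big)N+O(\eps N),\qquad
U_2\le\Big(\frac{35R}{24}-\frac94\Big)N-\frac{RH}{4}+O(\eps N),
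\end{equation}
and the relations
\begin{equation}\label{lower}
U_1\ge\frac{8N}{3}-C,\qquad U_2=C+N-H,\qquad H\le C-\frac N6+\frac12 .
\end{equation}

Let us first derive the result from them. Put $c=C/N$. The two bounds on $U_1$ give
$$c\ \ge\ \frac{59}{12}-\frac{35R}{24}-O(\eps).$$
The two statements about $U_2$ give
$$c-\Big(1-\frac R4\Big)\frac HN\ \le\ \frac{35R}{24}-\frac{13}{4}+O(\eps).$$
Since $R<4$, we can substitute the upper bound on $H$, and we get
$$\frac{R}{4}\cdot c\ \le\ \frac{3R}{2}-\frac{41}{12}+O(\eps).$$
Eliminating $c$ and multiplying by $96$ yields $118R-35R^2\le144R-328+O(\eps)$. This holds for every $k$, so
\begin{equation}\label{quad}
35R^2+26R-328\ge0,\qquad\mbox{that is,}\qquad R\ge\frac{\sqrt{11649}-13}{35}.
\end{equation}

It remains to prove (\ref{upper}) and (\ref{lower}). We begin with offline solutions.

\begin{lemma}\label{opt}
For $2\le j\le k+1$ we have $OPT(I_j)\le(\frac38+2^{-j-1})N+O(\eps N)$. The optimal cost is at most $N+O(\eps N)$ after the first ending, and at most $N-\frac H4+O(\eps N)$ after the second ending.
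\end{lemma}

\begin{proof}
The plates of one type can be stacked in $\frac N2$ bins, so $A$ uses $O(N)$ bins for $I_{k+1}$. For a plate type of height $t$, a bin has $\eps/t$ zones, and each zone has the bottoms of at most four blocking plates of this type. Their total height in one bin is therefore at most $4\eps$. Thus all blocking plates can be stacked in $O(\eps N)$ separate bins. We ignore them from now on, and places reserved for them below stay empty.

Our packings consist of horizontal \emph{layers}. A layer has a front row and a back row, pushed against opposite walls, and a row has at most two items or stacks of items. The layer is valid if the widths within each row add up to at most $1$, and any depth in the front row and any depth in the back row add up to at most $1$.

For low items we use three kinds of layers. The front row always consists of a stack of type $P_1$ and a stack of type $P_2$. The back row consists of
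\begin{itemize}
\item[(a)] a stack of type $P_3$ and a stack of slabs, or
\item[(b)] two stacks of type $P_3$, or
\item[(c)] a stack of type $P_1$ and a stack of type $P_2$.
\end{itemize}
Every sum that has to be checked involves either two short sides, or a short side of a fitting plate and a later long side. So all three kinds are valid.

Consider $I_j$. A stack with one slab of each type in $I_j$ has height
$$b=(1+\eps)(2^{1-j}-\eps)\le\min\{2^{1-j},h\},$$
where $b=0$ for $j=k+1$. Create $N$ layers of kind (a) and height $b$. Create also layers of height $\eps^3$, of kind (b) with total height $\frac{h-b}2N$, and of kind (c) with total height $\frac{h-b}4N$. Here $b$ and $\frac{h-b}4$ are multiples of $\eps^3$, which is a multiple of every plate height. Each plate type receives stacks of total height $hN$, so all items have places.

The total height of the layers is $(\frac{3h}4+\frac b4)N\le(\frac38+2^{-j-1})N$. Take $(\frac38+2^{-j-1})N$ bins. Placing $2^{j-1}$ layers of kind (a) in a bin requires $2^{1-j}N$ of them, and these are available since $j\ge2$. Every remaining free height is a multiple of $\eps^3$, so the other layers can be added without waste. This proves the first claim.

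For the complete inputs, we put the low items into $N$ layers of kind (a) and height $h$. Such a layer can share a bin with another one, or with a layer of tall items. Hence, if all tall items but at most two are arranged in $m\le N$ layers, then $\frac{N+m}2+O(\eps N)$ bins suffice.

After the first ending, all depths of the first round are fitting. Each row of the first round forms a layer with a row of the second round, so we can take $m=N$. After the second ending, each of the $N-H$ rows without a leader forms a layer with one item of the ending. The other $H$ rows have short depths and are combined in pairs, so we can take $m=N-H+\lceil H/2\rceil$.
\end{proof}

We turn to the bins of the algorithm. The next lemma shows that the few blocking plates prevent it from using the combinations of the previous proof.

\begin{lemma}\label{cores}
The following statements hold for every bin of $A$.
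\begin{enumerate}
\item If a blocking item and a later item use a common column, then their bases overlap.
\item If a low item and a later item use a common column, then their cores are disjoint.
\item Every load is at most $1$, and tall items use only open columns.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ and a later item $Y$ use a common column, and consider one horizontal direction. If both sides are short, their indices are equal, and the projections overlap. If both are long, the projections overlap too. If one is short and one is long, and $X$ is blocking, their total length exceeds $1$. This proves the first part. It also shows that the bases overlap if $X$ and $Y$ are plates of one type.

For the second part, let $X$ be low. If the bases overlap, the vertical ranges do not, and we are done. The remaining case is that $X$ is a fitting plate, of height $t$, and $Y$ has a later type. The height $t'$ of $Y$ is then at least $t/\eps^2$.

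The bin has a blocking plate $X'$ of the same type as $X$, which uses the same columns and whose bottom is in the same zone. By the first part, the vertical ranges of $X'$ and $Y$ do not overlap. The range of $X$ is a translate of the range of $X'$ by less than $t/\eps\le\eps t'$. Therefore it misses the core of $Y$.

By the second part, the cores of the low items using one column are pairwise disjoint, so the load is at most $1$. If a tall item uses the column, these cores also avoid its core, whose length is $(1-2\eps)\frac{1+\eps}2\ge\frac12-\eps$. In this case the column is open.
\end{proof}

The weights of low items are given in Table \ref{tab}. Their sum is
$$W=\frac52hN+(1-2\eps)N=\frac94N-O(\eps N).$$
The \emph{weight of a bin} $B$ is the total weight of its low items, plus $s(B)$ if it contains a tall item. After ending $i$, the weights of the bins add up to $W+U_i$. Let $V_j=2-2^{1-j}$ for $1\le j\le k$, and let $V_{k+1}=2+8\eps$.

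\begin{lemma}\label{weights}
The weight of a bin is at most $V_{k+1}$ if its first item is a plate, at most $V_j$ if its first item is a slab of type $S_j$, and at most $V_1=1$ if its first item is tall.
\end{lemma}

\begin{proof}
The weight of a low item is at most half its height times the number of columns that it uses. So the low items of a bin $B$ weigh at most the sum of its four loads divided by $2(1-2\eps)$. Open columns have load at most $\frac12+\eps$ and the others have load at most $1$, so this sum is at most $4-2s(B)+4\eps$. As $\eps\le\frac18$, the weight of any bin is at most
$$\frac{2-s(B)+2\eps}{1-2\eps}+s(B)\le\frac{2+2\eps}{1-2\eps}\le2+8\eps .$$

Suppose that the first item has type $S_j$. The bin has no plates. Its slabs have total height $(1+\eps)\sigma$ and total weight $2\sigma$, for some multiple $\sigma$ of $2^{-j}$. Slabs are blocking and use all four columns, so by Lemma \ref{cores}, the vertical range of a slab overlaps that of no other item of the bin. If there is no tall item, then $\sigma<1$, so $2\sigma\le2-2^{1-j}$. If there is one, then $\sigma<\frac12$, so $2\sigma+s(B)\le(1-2^{1-j})+1$.

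Finally, a bin whose first item is tall has no low items, and its weight is $1$.
\end{proof}

\begin{corollary}\label{cor}
The inequalities (\ref{upper}) hold.
\end{corollary}

\begin{proof}
Let $I$ be the input with ending $i$. We sum the bounds of Lemma \ref{weights} over all bins, noting that a bin is counted in $A(I_j)$ exactly if its first item belongs to $I_j$. This gives$$W+U_i\le A(I)+\sum_{j=2}^{k+1}(V_j-V_{j-1})A(I_j)=A(I)+\sum_{j=2}^k2^{1-j}A(I_j)+10\eps\cdot A(I_{k+1}).$$
Each of $I,I_2,\ldots,I_{k+1}$ is a possible input, so the cost of $A$ on it is at most $R$ times the optimal cost, plus $3\eps N$. We apply Lemma \ref{opt} and the identity
$$\sum_{j\ge2}2^{1-j}\Big(\frac38+2^{-j-1}\Big)=\frac38+\frac1{12}=\frac{11}{24},$$
and we obtain
$$U_i\le R\cdot OPT(I)+\Big(\frac{11R}{24}-\frac94\Big)N+O(\eps N).$$
The two bounds on $OPT(I)$ in Lemma \ref{opt} complete the proof.
\end{proof}

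The last two lemmas establish (\ref{lower}). The first ending is costly for an algorithm that packed the first round densely, and the second ending is costly for one that spread it out.

\begin{lemma}\label{first}
We have $U_1\ge\frac{8N}3-C$.
\end{lemma}

\begin{proof}
Give a tall item the \emph{value} $1$ if its width is long, $\frac23$ if its width is short and blocking, and $\frac13$ if its width is short and fitting. Every row of a round has value $\frac43$, so the total value of the two rounds is at least $\frac{8N}3$.

We claim that the total value in a lane is at most the fraction of its columns that are open. The items of a lane overlap in the direction of depth: in an active bin they have equal indices, and in any other bin all their depths are long. They also overlap vertically. Thus they do not overlap in the direction of width. In particular, a lane holds at most two items, and their widths have different indices.

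Two items of a lane together use all its columns, and so does one item of long width. By Lemma \ref{cores}, a nonempty lane that is not wide therefore holds a single item, whose width is short. This width was declared fitting, so the value is $\frac13$. The item uses half of the columns of the lane, and they are open, so the claim holds.

In a wide lane, the width of the first item is blocking. If it is long, no second item fits. If it is short, a second item must have a short width, which is declared fitting. In both cases the total value is at most $1$, which proves the claim.

It follows that the total value in a bin $B$ is at most $2s(B)$ if $B$ is active, and at most $s(B)$ otherwise. Summing over the bins with tall items, we find that $\frac{8N}3\le2C+(U_1-C)$.
\end{proof}

\begin{lemma}\label{second}
We have $U_2=C+N-H$ and $H\le C-\frac N6+\frac12$.
\end{lemma}

\begin{proof}
An item of the second ending uses four columns, so its bin has room $1$. An active bin with room $1$ contains a leader, and leaders are blocking. By Lemma \ref{cores}, such a bin cannot receive the item. Two items of the ending cannot share a bin either, as all their dimensions exceed $\frac12$. Thus the ending adds $N-H$ bins of room $1$ to the active ones, and $U_2=C+N-H$.

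For an active bin $B$, let $f_B$ and $g_B$ be the numbers of its items from the first round with short fitting widths and with short blocking widths, respectively. Let $\ell_B=1$ if $B$ has a leader of long width, $\ell_B=\frac12$ if it has a leader of short width, and $\ell_B=0$ if it has no leader. We claim that
\begin{equation}\label{local}
s(B)\ \ge\ \ell_B+\frac{f_B}{6}+\frac{g_B}{12}.
\end{equation}
\begin{itemize}
\item If $\ell_B=1$, then $s(B)=1$ and $f_B=g_B=0$, since the short widths of a round precede the long ones.
\item If $\ell_B=\frac12$, then $s(B)=1$ and both lanes are wide. Each lane holds at most two items of short width, where the first width is blocking and the second one is fitting. So $f_B,g_B\le2$, and the right hand side is at most $\frac12+\frac13+\frac16=1$.
\item If $\ell_B=0$, we note that the $f_B+g_B$ items with two short sides use distinct open columns. Hence $s(B)\ge\frac{f_B+g_B}4$.
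\end{itemize}
Since leaders of short width were paired with each other, $H\le\sum_B\ell_B+\frac12$. By the definition of a round, $\sum_B(f_B+\frac{g_B}2)\ge N$. Summing (\ref{local}) over the active bins gives $C\ge H-\frac12+\frac N6$.
\end{proof}

By Corollary \ref{cor} and Lemmas \ref{first} and \ref{second}, inequality (\ref{quad}) holds for every $R\le3$ that exceeds the asymptotic competitive ratio of $A$. This proves our result.

\begin{theorem}
Every deterministic online algorithm for packing oriented three-dimensional boxes into unit cubes, which fixes the position of each box on arrival, has an asymptotic competitive ratio of at least $\frac{\sqrt{11649}-13}{35}>2.712$.
\end{theorem}

\end{document}
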